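# Affine Recurrence as Finite Transport: What a Tame Readout Forces in State Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear recurrence can rotate its state, but it can also stretch it, shear it, add to it and erase part of it. The width laws of Sarkar, Mukherjee and Sato (2026) cover only orthogonal transitions, and their laws for nonlinear readouts also assume a finite latent group. We prove that neither restriction is needed. On the word problem of a finite group, every affine recurrence with a tame readout is matched in long-run accuracy by a finite orthogonal recurrence of no greater width, using the same readout on an affine slice of the state space. Tame readouts include polynomial heads and multilayer perceptrons with the standard activations. No boundedness, invertibility, margin or exactness is assumed.

The reduction determines the least exact width $d_k$ for readouts of every polynomial degree $k$, and gives accuracy ceilings below it. At the faithful width $d_{\min}$, exactness with convex decision cells forces a faithful representation up to a positive triangular factor. We also determine how much a readout can save. Quadratic width $d\ge3$ implies $d_{\min}\le\binom d2$, with equality for some group at every power of two. For extraspecial groups with $d_{\min}=2^n$, the degree-$k$ width is $\Theta(k2^{n/k})$ throughout $1\le k\le n$.

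## 1 Introduction

A recurrent model composes group elements by storing their product in a vector. How many coordinates it needs depends on how that vector is read. Sarkar, Mukherjee and Sato (2026), henceforth SMS, make this precise for orthogonal transitions. A readout with convex cells needs the least faithful real dimension $d_{\min}$, and at that width the transitions must represent the group (their Theorem 3). If the transitions generate a finite group, an arbitrary readout needs the least dimension $d_{\rm cov}$ of a finite cover. For quadratic readouts they give an upper bound and an unbounded additive saving (their Theorem 4).

Their lower bounds average over a compact latent group. The recurrences used in practice have decay, additive inputs and singular transitions, and some have unbounded states. There is then no group to average over, and one real coordinate can record the entire input. Can such a model compose a group in fewer dimensions, or more accurately?

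We show that it cannot. Our main result replaces the recurrence by a finite orthogonal one while keeping its readout. Lower bounds for finite orthogonal models therefore hold for all affine models, separately for each class of readouts considered here.

Section 2 states the reduction. Section 3 derives the widths, the rigidity at minimal width, the trade-off with readout degree, and the behaviour below the exact width. Appendix A contains the complete proofs.

## 2 Affine recurrences and tame readouts

A finite alphabet $\Sigma$ generates a finite group $G$ through $a\mapsto g_a$. An *affine model* of width $d$ consists of arbitrary maps $F_a(x)=A_ax+b_a$ on $\mathbb R^d$, an initial state $x_0$, and a readout $r:\mathbb R^d\to G\cup\{\bot\}$, where $\bot$ means no answer. For $w=a_1\cdots a_n$ put

$$F_w=F_{a_n}\cdots F_{a_1},\qquad x_w=F_wx_0,\qquad g_w=g_{a_n}\cdots g_{a_1},$$

and let $A_w$ be the linear part of $F_w$. The *rank* of the model is $m=\min_w\operatorname{rank}A_w\le d$. The model is *exact* if $r(x_w)=g_w$ for all $w$. Its long-run accuracy on uniform words is

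$$\mathrm{Acc}=\limsup_{L\to\infty}\frac1L\sum_{n<L}\Pr_{w\in\Sigma^n}[r(x_w)=g_w].$$

A model is *finite orthogonal* if all $b_a=0$ and the $A_a$ generate a finite subgroup of $O(d)$.

We consider three classes of readout.

- A *convex-cell* readout has $r^{-1}(g)$ convex for every $g\in G$.
- A *degree-$k$* readout is an argmax of polynomials of degree at most $k$, with ties broken in a fixed order.
- A *tame* readout has its cells definable in an o-minimal expansion of the real field.

Every semialgebraic readout is tame. So is every readout built from finitely many arithmetic operations, comparisons, exponentials and logarithms (Wilkie, 1996). This covers feedforward heads of any size with ReLU, sigmoid, SiLU, softmax and normalization layers; see also Kratsios et al. (2026).

### 2.1 Every affine model is matched by a finite one

**Theorem 1 (Finite reduction).** *Consider an affine model of rank $m$ with a tame readout $r$. There are an injective affine map $\Phi:\mathbb R^m\to\mathbb R^d$ and a finite orthogonal model of width $m$, with readout $r\circ\Phi$, whose accuracy is at least as large. If the original model is exact, so is the finite one.*

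*Proof sketch.* Along a two-sided random input, the transitions act bijectively between $m$-dimensional affine subspaces. Choose frames on these subspaces, depending on the whole input, so that the transitions and labels lie in a definable group $\Gamma$ that is as small as possible. Pull the decision regions back to time zero. Their Hausdorff limits form a definable family, and minimality makes the law of the limit $\Gamma$-invariant. Moving the initial state and label by an element of $\Gamma$ therefore leaves the accuracy unchanged. Finally, average over a finite subgroup of $\Gamma$ that maps onto $G$ (Appendices A.2–A.4). ∎

Some restriction on the readout is necessary. Take $x_0=0$ and $F_a(x)=(x+c_a)/(|\Sigma|+1)$ with distinct digits $c_a\in\{1,\dots,|\Sigma|\}$. The state determines the word, so an unrestricted readout decodes every group at width one.

## 3 The readout alone sets the width

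### 3.1 One integer for each degree

Let $d_{\min}(G)$ be the least dimension of a faithful real representation. Let $d_{\rm cov}(G)$ be the least $d$ such that $G$ is a quotient of a finite subgroup of $O(d)$. Write $\mathcal P_k^M$ for the polynomials on $\mathbb R^d$ of degree at most $k$ that are invariant under $M\le O(d)$, and define

$$d_k(G)=\min\bigl\{d:\ M\trianglelefteq H\le O(d),\ H\text{ finite},\ H/M\cong G\text{ acts faithfully on }\mathcal P_k^M\bigr\}.$$

Then $d_{\min}=d_1\ge d_2\ge\cdots\ge d_{\rm cov}$. The last inequality is an equality for large $k$, because invariants of a finite group separate its orbits.

**Theorem 2 (Widths and ceilings).** *Consider an affine model of rank $m$.*

*(a) With a tame readout,*
$$\mathrm{Acc}\le\max\{|Q|/|G|:\ Q\text{ a quotient of }G,\ d_{\rm cov}(Q)\le m\}.$$
*This bound is attained at width $m$. It is at most $1/2$ when $m<d_{\rm cov}(G)$.*

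*(b) With a convex-cell readout and $m<d_{\min}(G)$, $\ \mathrm{Acc}\le1-\frac1{2(m+1)}$.*

*(c) With a degree-$k$ readout and $m<d_k(G)$, $\ \mathrm{Acc}\le1-\frac12\binom{m+k}{k}^{-1}$.*

*Among all affine models, the least exact widths for these three classes are $d_{\rm cov}$, $d_{\min}$ and $d_k$.*

*Proof sketch.* Reduce to a finite model. Part (a) is then the ceiling of SMS. In (b) and (c), each label shares its mean feature vector with another label. At most one convex cell contains that mean, and Carathéodory's theorem forces a fixed proportion of errors for the other labels (Appendix A.5). ∎

The bounds depend on the rank, so directions that some word erases do not count toward the width. The same proof covers matrix-valued memories.

**Corollary 3 (Heads).** *Let the state consist of matrices $X_i\in\mathbb R^{n_i\times p_i}$ with updates $X_i\mapsto A_{a,i}X_i+B_{a,i}$, and let the joint readout be tame. Then $\mathrm{Acc}\le|Q|/|G|$ for some common quotient $Q$ of $G$ and a finite subgroup of $\prod_iO(n_i)$.*

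Subgroups of a product of copies of $O(2)$ are solvable. Thus a real or complex diagonal layer of any width has accuracy at most $1/60$ on $A_5$, even with additive inputs and infinite precision.

### 3.2 Minimal width forces a representation

**Theorem 4 (Rigidity).** *Suppose an affine model with a convex-cell readout is exact at width $d=d_{\min}(G)$. In a suitable basis there are a faithful representation $\rho:G\to O(d)$ and a group $\mathcal T$ of upper triangular matrices with positive diagonal, normalized by $\rho(G)$, such that*
$$A_w\in\rho(g_w)\,\mathcal T\qquad\text{for every word }w.$$

*Proof sketch.* A convex combination of transitions with label $e$ can be added as a new letter without losing exactness. Theorem 2 makes every such combination invertible. This forces positive spectra and a common triangular form, and the finite group of Theorem 1 supplies $\rho$ (Appendix A.6). ∎

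An orthogonal matrix with positive spectrum is the identity, so Theorem 4 recovers the rigidity theorem of SMS. In general the triangular factor does occur. Let $G$ be the group of diagonal $2\times2$ sign matrices, and take $A_a=g_a\left(\begin{smallmatrix}3&1\\0&1\end{smallmatrix}\right)$, $b_a=0$ and $x_0=(1,1)^\top$. Reading the two signs is exact.

### 3.3 How much a nonlinear readout can save

Let $E_1\le O(2)$ be the symmetry group of the square. Let $E_n\le O(2^n)$ consist of the $n$-fold tensor products of its elements; this is an extraspecial group of order $2^{2n+1}$.

**Theorem 5 (Width against degree).**

*(a) Every finite group satisfies $d_{\min}\le\max\{d_2,\binom{d_2}2\}$. For every $d=2^n\ge4$, some group has $d_2=d$ and $d_{\min}=\binom d2$.*

*(b) Every finite group satisfies $d_{\min}<\binom{d_k+k}k$. Moreover $d_{\min}(E_n)=2^n$, and*
$$\tfrac1{14}\,k\,2^{n/k}\le d_k(E_n)\le2k\,2^{n/k}\qquad(1\le k\le n).$$

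*Proof sketch.* The general inequalities count invariants. The real Clifford group modulo sign attains equality in (a). For (b), store $k$ tensor factors side by side and let the readout multiply them (Appendix A.7). ∎

The separation of $4$ from $6$ found by SMS is therefore the largest possible at quadratic width four. As the width grows, the ratio is unbounded already for quadratic heads. For fixed $k$ the exponent in $d_{\min}=O(d_k^{\,k})$ is optimal, and for growing $k$ the saving becomes exponential.

### 3.4 Below the integer: convex cells can be nearly exact

Below $d_{\rm cov}$, accuracy drops to at most one half. There is no such drop for convex cells below $d_{\min}$.

**Proposition 6.** *For $2\le k\le n$ there is a finite orthogonal model for $E_n$ with a degree-one readout, width $\binom{2n+k}k$ and accuracy at least $1-2e^{-k^2/(2n)}$.*

*Proof sketch.* The last bit of the label is a parity of $n$ signs, and the sign of a low-degree polynomial computes parity on most inputs (Appendix A.7). ∎

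With $k=\lceil n^{2/3}\rceil$, accuracy tends to one at width $d_{\min}^{\,o(1)}$. With $k=n/10$, the width is at most $(21e)^{n/10}<d:=2^{0.6n}$ and the error is at most $2d^{-1/100}$. The inverse-polynomial error in Theorem 2(b) is thus correct up to its exponent.

## 4 Related work and scope

**Width and readout.** SMS is the closest work. Theorems 2(b) and 4 extend their Theorem 3 to arbitrary affine transitions, and Theorem 2(b) replaces exactness by an accuracy threshold. Theorems 2(c) and 5 replace the upper bound and additive gap of their Theorem 4 by a characterization and sharp gaps. Theorem 2(a) removes orthogonality and finiteness from their Theorem 5(d) for tame readouts. Kernel averaging and decoding a cover at a generic state are their ideas, and we use both.

**State tracking.** Shikder et al. (2026) characterize the groups tracked by a multiplicative channel with a continuous readout, when its states stay in a compact set of invertible elements. Siems et al. (2026) prove lower bounds under finite reachability, and Shakerinava et al. (2026) treat diagonal stacks at finite precision. The cascade theorem in *Orbit* (arXiv:2612.47027, Theorem 13) concerns continuous stacks that decide the task with a positive margin. It attaches a quotient of a finite orthogonal group to each layer, so it overlaps with the exact case of Theorem 2(a), and it covers depth, which we do not. The contribution of Theorem 1 is that it needs no margin, applies at every accuracy, and preserves the readout. Preserving the readout is what gives $d_{\min}$ and $d_k$, which can exceed $d_{\rm cov}$ exponentially.

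**Methods.** The group $\Gamma$ is a definable analogue of the algebraic hull of Zimmer (1984). Lemma A.1 adapts his cocycle reduction and the classical generic-point argument for group extensions (Furstenberg, 1961). Neumann (1986) used extraspecial quotients of products of dihedral groups to obtain exponential gaps in permutation degree. The approximation of parity is due to Aspnes et al. (1994).

## 5 Discussion and limitations

For one recurrent layer composing a finite group, scaling, shearing, translation and erasure improve neither width nor long-run accuracy. Readout degree can reduce the width exponentially.

The results concern real arithmetic and accuracy averaged over lengths. They give no convergence rate and no guarantee about training. We do not treat stacks in which one layer's transitions depend on another layer's state. The best exponent in Theorem 2(b) remains open.

## A Full proofs

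### A.1 Setting and conventions

Fix an o-minimal expansion of the real field in which the readout is definable; real parameters are allowed. A *definable family* is the collection of fibres of one definable set. We use three groups of standard facts.

**(F1)** (van den Dries, 1998; Pillay, 1988.) Definable sets and maps are Borel. A definable set is locally connected and is a finite union of $C^1$ cells. It has finitely many components, each definable. Its dimension equals its Hausdorff dimension and the dimension of its closure. If $D\subseteq W\neq\emptyset$ are definable, the relative boundary $\partial_WD$ has dimension less than $\dim W$. Every definable equivalence relation has a definable choice of representatives. Definable subgroups of $GL_n(\mathbb R)$ are closed.

**(F2)** (van den Dries, 2005, §3; see also Lion and Speissegger, 2004.) The Hausdorff closure of a bounded definable family of nonempty compact sets is a definable family. If all the original sets have dimension at most $j$, so do their limits.

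**(F3)** Let $\Gamma$ be a Lie group with finitely many components and $K$ a maximal compact subgroup. Then $K$ meets every component, and $\Gamma=KN$ whenever $N$ is closed, connected and normal with $\Gamma/N$ compact (Hochschild, 1965, Ch. XV, §3). Compact matrix groups are real algebraic (Chevalley's theorem). A compact Lie group has a finite subgroup meeting every component (Borel and Serre, 1964), and hence so does $\Gamma$.

Let $\Omega=\Sigma^{\mathbb Z}$ carry the uniform product measure $\mathbb P$ and the ergodic shift $(S\omega)_t=\omega_{t+1}$. Identities in $\omega$ are meant almost everywhere. A *cocycle* is a Borel map $\beta:\Omega\to\Gamma$ into a definable matrix group. We write

$$\beta_n(\omega)=\beta(S^{n-1}\omega)\cdots\beta(\omega).$$

A *change of frame* replaces $\beta(\omega)$ by $c(S\omega)^{-1}\beta(\omega)c(\omega)$ for a measurable $c:\Omega\to\Gamma$. The cocycle is *minimal* if no change of frame puts its values in a proper definable subgroup.

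Suppose $\Gamma$ acts on $Y$. A *section* is a measurable map $s:\Omega\to Y$ with $s(S\omega)=\beta(\omega)s(\omega)$. An *invariant measure* on $\Omega\times Y$ is a probability measure with marginal $\mathbb P$ that is preserved by $(\omega,y)\mapsto(S\omega,\beta(\omega)y)$. Its ergodic components also have marginal $\mathbb P$.

### A.2 Minimal frames make invariant measures split

**Lemma A.1.** *Let $\beta$ be minimal, and let $\Gamma$ act definably on a definable set $Y$. Every invariant measure on $\Omega\times Y$ is $\mathbb P\otimes\nu$ with $\nu$ invariant under $\Gamma$.*

*Proof.* By ergodic decomposition we may assume that the measure $\mu$ is ergodic.

*Step 1: orbits and sections.* By (F1), the orbits of any definable action are the fibres of a Borel map. An ergodic measure is therefore carried by $\Omega\times O$ for a single orbit $O\cong\Gamma/\Gamma'$, with $\Gamma'$ definable. Likewise, a section takes its values in one orbit $\Gamma/\Gamma'$. Lifting that section measurably to $\Gamma$ gives a change of frame into $\Gamma'$, so $\Gamma'=\Gamma$. Hence every section of a definable action is constant at a fixed point.

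*Step 2: passing to a quotient group.* Let $O$ be the orbit carrying $\mu$. Disintegrate $\mu$ into measures $\mu_\omega$ on $O$, so that $\mu_{S\omega}=\beta(\omega)_*\mu_\omega$. Let $\mathfrak s(y)$ be the Lie algebra of the stabilizer of $y$, and put

$$\mathfrak n(\omega)=\{\xi\in\operatorname{Lie}\Gamma:\ \xi\in\mathfrak s(y)\text{ for }\mu_\omega\text{-almost every }y\}.$$

This is the kernel of the $\mu_\omega$-average of the orthogonal projections onto $\mathfrak s(y)^\perp$, so it is measurable in $\omega$. It is a section for the adjoint action on subspaces of $\operatorname{Lie}\Gamma$. By Step 1 it is a constant $\mathfrak n$, invariant under that action. In particular $\mathfrak n\subseteq\mathfrak s(y)$ for every $y\in O$.

If a subspace strictly contains $\mathfrak n$, intersecting it with $\mathfrak s(y)$ lowers its dimension with positive $\mu_\omega$-probability. So for $q=\dim\Gamma+1$, the $\Gamma$-invariant set of tuples with $\bigcap_{i\le q}\mathfrak s(y_i)=\mathfrak n$ has positive $\mu_\omega^{\otimes q}$-measure. The measures $\mu_\omega^{\otimes q}$ define an invariant measure on $\Omega\times O^q$. One of its ergodic components is carried by an orbit $\Gamma/\Gamma''$ with $\operatorname{Lie}\Gamma''=\mathfrak n$.

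Let $N$ be the identity component of $\Gamma''$. It is definable and normal in $\Gamma$, and it acts trivially on $O$. Put $Q=\Gamma/N$. The map $Q\to\Gamma/\Gamma''$ has finite fibres. Spreading mass uniformly on them gives an invariant measure on $\Omega\times Q$.

*Step 3: the quotient is compact.* Let $\lambda$ be any ergodic invariant measure on $\Omega\times Q$. Let $C\le Q$ be the closed subgroup of right translations preserving $\lambda$. Choose a compact $B\subseteq Q$ with $\lambda(\Omega\times B)>1/2$. Then $C\subseteq B^{-1}B$, so $C$ is compact.

Almost every point is generic for $\lambda$, meaning that its empirical measures converge weakly to $\lambda$. Right translations are homeomorphisms commuting with the dynamics. If $(\omega,x)$ and $(\omega,x')$ are both generic for $\lambda$, it follows that $x^{-1}x'\in C$. Each $\lambda_\omega$ is therefore carried by one coset of $C$. These cosets form a section into $\Gamma/\widetilde C$, where $\widetilde C$ is the preimage of $C$.

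By (F3), $\widetilde C=KN$ with $K$ compact, so $\widetilde C$ is definable. Lifting the section gives a change of frame into $\widetilde C$, and minimality gives $C=Q$. Thus $Q$ is compact and $\lambda=\mathbb P\otimes\mathrm{Haar}$. Since $\lambda$ was an arbitrary ergodic measure, this is the only invariant measure on $\Omega\times Q$.

*Step 4: conclusion.* The orbit $O$ is a homogeneous space of the compact group $Q$. Lift $\mu$ to $\Omega\times Q$ using Haar measure on the fibres. The lift is invariant, so it equals $\mathbb P\otimes\mathrm{Haar}$. Projecting back proves the lemma. ∎

### A.3 The starting point can be moved

The group $\mathrm{Aff}(m)\times G$ acts on $Z=\mathbb R^m\times G$ by $(f,g)(u,g')=(f(u),gg')$. We regard it as a semialgebraic matrix group.

**Proposition A.2.** *Let $\beta$ be a minimal cocycle in a definable group $\Gamma\le\mathrm{Aff}(m)\times G$. Let $\mathcal D$ be a $\Gamma$-invariant definable family of subsets of $Z$. Let $\Delta(\omega)\in\mathcal D$ have a measurable parameter, and put $\Delta_n(\omega)=\beta_n(\omega)^{-1}\Delta(S^n\omega)$. For every measurable $v:\Omega\to Z$ and every $h\in\Gamma$,*

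$$\lim_{L\to\infty}\frac1L\sum_{n<L}\bigl(\mathbb P[v\in\Delta_n]-\mathbb P[hv\in\Delta_n]\bigr)=0.$$

*Proof.* It suffices to show that the limit superior is at most zero, since $(v,h)$ can then be replaced by $(hv,h^{-1})$.

*Step 1: localization.* Call a set $\Omega'$ of positive measure *good* if there is a $\Gamma$-invariant definable $W\subseteq Z$ with $v(\Omega')\subseteq W$ and

$$\mathbb P(\Omega'\cap v^{-1}W')=0\quad\text{for every $\Gamma$-invariant definable $W'$ with }\dim W'<\dim W.\tag{1}$$

Every set of positive measure contains a good set: choose an invariant definable $W$ of least dimension whose preimage meets it in positive measure. By exhaustion, $\Omega$ is a countable disjoint union of good sets, up to a null set. Each contributes at most its own measure to the average. It therefore suffices to prove the inequality with both events restricted to one good set $\Omega'$. Fix such a set and its $W$.

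*Step 2: limits of the regions.* Compactify each copy of $\mathbb R^m$ in $Z$ to a sphere. The action extends continuously and definably. For $D\subseteq Z$, let $\widehat D$ be its closure together with the points at infinity. Let $\mathcal Y^+$ and $\mathcal Y^-$ be the Hausdorff closures of the families $\widehat{W\cap D}$ and $\widehat{W\setminus D}$, for $D\in\mathcal D$.

These are compact metric $\Gamma$-spaces. By (F2) and definable choice, each is parametrized bijectively by a definable set, on which the induced action is definable. The parametrization is Borel, because the distance from a fixed point to a fibre is a definable function of the parameter. It is therefore a Borel isomorphism, and Lemma A.1 applies to $\mathcal Y^+\times\mathcal Y^-$.

Put $Y_n=(\widehat{W\cap\Delta_n},\widehat{W\setminus\Delta_n})$. Let $\mu_L$ be the average over $n<L$ of the laws of $(\omega,Y_n(\omega))$. Pass to a subsequence that realizes the limit superior and along which $\mu_L\to\mu$ weakly. All these measures have marginal $\mathbb P$. By the theorems of Lusin and Tietze, the laws of $(\xi(\omega),Y)$ then converge as well, for every measurable $\xi$ into a Polish space.

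The identity $\beta(\omega)Y_{n+1}(\omega)=Y_n(S\omega)$ shows that $\mu_L$ is invariant up to total variation $O(1/L)$. Taking $\xi(\omega)=(S\omega,\beta(\omega))$ shows that $\mu$ is invariant. Lemma A.1 gives

$$\mu=\mathbb P\otimes\nu,\qquad\nu\text{ invariant under }\Gamma.\tag{2}$$

*Step 3: the limiting boundary has no mass.* For $Y=(Y^+,Y^-)$ in the support of $\nu$, put $B_Y=W\cap Y^+\cap Y^-$. The pair $Y$ is a limit of the pairs attached to some sets $D_j\in\mathcal D$. If $y\in B_Y$, every connected neighbourhood of $y$ in $W$ meets both $D_j$ and its complement for large $j$. It therefore meets $\partial_W(W\cap D_j)$. Hence $B_Y$ lies in a subsequential Hausdorff limit of the compactified boundaries. By (F1) and (F2), $\dim B_Y<\dim W$. When $\dim W=0$, the boundaries are empty and so is $B_Y$.

Define

$$W_Y=\bigl\{y\in Z:\ \{p\in\Gamma:py\in B_Y\}\text{ has nonempty interior in }\Gamma\bigr\}.$$

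This set is definable and $\Gamma$-invariant. It is covered by the sets $p^{-1}B_Y$ with $p$ in a countable dense subset of $\Gamma$, so $\dim W_Y<\dim W$. By (1), $v(\omega)\notin W_Y$ for almost every $\omega\in\Omega'$. For such $\omega$, the definable set $\{p:pv(\omega)\in B_Y\}$ has empty interior and so is Haar-null.

Fubini's theorem and (2) now give $\mu[\Omega',\,pv\in B_Y]=0$ for almost every $p$. This quantity is independent of $p$, because $\nu$ is invariant and $p^{-1}B_Y=B_{p^{-1}Y}$. Hence

$$\mu[\Omega',\ v\in Y^+\cap Y^-]=0.\tag{3}$$

*Step 4: comparison.* On $\Omega'$ both $v$ and $hv$ lie in $W$. The restricted average is therefore at most

$$\mu_L[\Omega',\,v\in Y^+]+\mu_L[\Omega',\,hv\in Y^-]-\mathbb P(\Omega').$$

Both events are closed conditions on $(\mathbf 1_{\Omega'},v,Y)$. By the portmanteau theorem, the limit superior is at most the same expression with $\mu$ in place of $\mu_L$. By (2) we may then replace $hv$ by $v$, and (3) shows that the result is at most zero. ∎

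### A.4 The finite reduction

*Proof of Theorem 1.*

*Step 1: removing singular transitions.* Put

$$U(\omega)=\bigcap_{n\ge1}F_{\omega_{-1}}\cdots F_{\omega_{-n}}(\mathbb R^d).$$

Almost surely the past contains a word of rank $m$, so this decreasing sequence of affine subspaces stabilizes at dimension $m$. Also $F_{\omega_0}U(\omega)=U(S\omega)$, so $F_{\omega_0}$ restricts to a bijection between these subspaces. Only countably many subspaces occur. Choosing a chart for each gives measurable affine bijections $\chi_\omega:\mathbb R^m\to U(\omega)$.

Write $w_n=\omega_0\cdots\omega_{n-1}$. Once $w_n$ contains a word of rank $m$, comparison of dimensions gives $F_{w_n}(\mathbb R^d)=F_{w_n}U(\omega)$. So there is a measurable $\tilde x(\omega)\in U(\omega)$ with $F_{w_n}\tilde x(\omega)=x_{w_n}$ for all large $n$. Starting from $\tilde x$ in place of $x_0$ does not change $\mathrm{Acc}$.

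*Step 2: choosing frames.* Consider the cocycle

$$\alpha(\omega)=(\chi_{S\omega}^{-1}F_{\omega_0}\chi_\omega,\ g_{\omega_0}).$$

Let $\mathbf A\le\mathrm{Aff}(m)\times G$ be any definable group containing its values. Among the definable subgroups of $\mathbf A$ into which $\alpha$ can be moved by a change of frame, choose $\Gamma$ with the least dimension and then the fewest components. The resulting cocycle $\beta(\omega)=c(S\omega)^{-1}\alpha(\omega)c(\omega)$ is minimal in $\Gamma$. Write $c=(c_1,c_2)$.

The image $G'$ of $\Gamma$ in $G$ is all of $G$. Indeed, the set $\{(\omega,g):g\in c_2(\omega)G'\}$ has measure $|G'|/|G|$ and is invariant under $(\omega,g)\mapsto(S\omega,g_{\omega_0}g)$. This map is the shift of a stationary irreducible Markov chain on $\Sigma\times G$, so it is ergodic.

By (F3) we can therefore choose elements $(f_a,g_a)\in\Gamma$, one for each letter, that generate a finite group $J$.

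*Step 3: averaging.* For injective affine $\Phi:\mathbb R^m\to\mathbb R^d$ and $t\in G$, let

$$D_{\Phi,t}=\{(u,g)\in Z:\ r(\Phi u)=tg\}.$$

These sets form a $\Gamma$-invariant definable family $\mathcal D$. Put

$$\Delta(\omega)=D_{\chi_\omega c_1(\omega),\,c_2(\omega)},\qquad v(\omega)=c(\omega)^{-1}\bigl(\chi_\omega^{-1}\tilde x(\omega),e\bigr).$$

Then $v(\omega)\in\Delta_n(\omega)$ exactly when $r(F_{w_n}\tilde x(\omega))=g_{w_n}$. Averaging Proposition A.2 over $h\in J$ gives

$$\mathrm{Acc}\le\max_{y\in Z,\ D\in\mathcal D}\frac{|\{h\in J:\ hy\in D\}|}{|J|}.$$

The maximum exists because the fraction takes finitely many values. Translating $y$ or $D$ by an element of $J$ preserves the fraction. Since $J$ maps onto $G$, some maximizer has the form $y=(u_0,e)$, $D=D_{\Phi,e}$. Thus

$$\mathrm{Acc}\le\frac{|\{(f,g)\in J:\ r(\Phi fu_0)=g\}|}{|J|}.\tag{4}$$

The random walk on $J$ with steps $(f_a,g_a)$ is irreducible, so its averaged law tends to the uniform one. The right side of (4) is therefore the accuracy of the model $(f_a,u_0,r\circ\Phi)$. If it equals one, that model is exact. A finite group of affine maps fixes a point and preserves an inner product. An affine change of coordinates, absorbed into $\Phi$, makes the model finite orthogonal. ∎

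Note that the finite group $J$ lies in whichever group $\mathbf A$ was chosen in Step 2.

### A.5 Widths and ceilings

**Lemma A.3.** *Finitely many disjoint convex sets in $\mathbb R^d$ can be enlarged to disjoint convex semialgebraic sets.*

*Proof.* We first partition $\mathbb R^d$ into two convex semialgebraic sets containing two given disjoint convex sets. This is trivial if one of them is empty. Otherwise separate them weakly by a hyperplane, assign the two open half-spaces, and partition the hyperplane by induction on dimension. For more than two sets, intersect these enlargements over all pairs. ∎

*Proof of Theorem 2.* Enlarging cells does not lower accuracy, so convex-cell readouts may be assumed tame. All three classes are closed under affine precomposition. By Theorem 1 we may assume that the model is finite orthogonal of width $m$, with transitions $R_a$ and initial state $u_0$. Put $J=\langle(R_a,g_a)\rangle$ and $H=\langle R_a\rangle$. The accuracy is the proportion of $(R,g)\in J$ with $r(Ru_0)=g$.

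(a) Let $N=\{g:(I,g)\in J\}$, a normal subgroup of $G$. Each $R\in H$ occurs with $|N|$ labels, so $\mathrm{Acc}\le1/|N|$. The group $Q=G/N$ is a quotient of $H$, which proves the bound. To attain it, lift the letters to a finite cover of an optimal $Q$ and start at a point with trivial stabilizer. Read the element of $Q$ from the finite orbit, and return a fixed representative in $G$.

(b), (c) Take $k=1$ in case (b). Let $M=\{R:(R,e)\in J\}$. Then $G\cong J/(M\times\{e\})$ acts on $\mathcal P_k^M$; call the kernel of this action $N$. If $N$ were trivial, $(I,g)\in J$ would imply $g=e$. Then $H/M\cong G$ and $d_k(G)\le m$, contrary to hypothesis. So $|N|\ge2$.

Let $\phi(u)\in\mathcal P_k^*$ be evaluation at $u$. These features lie in an affine space of dimension $D-1$, where $D=\binom{m+k}k$. The readout is given there by disjoint convex cells $C_g$.

The states of label $g$ are uniformly distributed on one $M$-orbit. Let $z_g$ be their mean feature. For $(R,g)\in J$ we have $z_g(f)=\bar f(Ru_0)$, where $\bar f\in\mathcal P_k^M$ is the $M$-average of $f$. Hence $z_g$ depends only on the coset $Ng$. At most one label in each coset has $z_g\in C_g$, so at least half of all labels have $z_g\notin C_g$.

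Fix such a label. By Carathéodory's theorem, $z_g$ is a convex combination of $\phi(y_1),\dots,\phi(y_D)$ for states $y_i$ of its orbit. Since $M$ fixes $z_g$, the same holds for $Ty_1,\dots,Ty_D$ for every $T\in M$. At least one $Ty_i$ is therefore misread. For uniform $T$, each $Ty_i$ is uniform on the orbit, so this label has error at least $1/D$. The total error is at least $1/(2D)$.

It remains to construct exact models. Let $H/M\cong G$ attain $d_k$. For each $g\ne e$ choose $f\in\mathcal P_k^M$ with $gf\ne f$, and choose $u_0$ outside the zero sets of these finitely many differences. Evaluation $\psi(u)\in(\mathcal P_k^M)^*$ is equivariant, and $\psi(u_0)$ has trivial stabilizer in $G$. Lift the letters to $H$ and use the logits $\langle g\psi(u_0),\psi(u)\rangle$ for a $G$-invariant inner product. They have degree at most $k$, and by Cauchy–Schwarz the correct one is strictly largest. For $k=1$ the cells are convex. ∎

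*Proof of Corollary 3.* A word of least total rank has the least possible rank $m_i$ in every head, since otherwise a concatenation would have smaller total rank. The charts of Appendix A.4 can therefore be chosen head by head, in the form $Y_i\mapsto X_i^*+C_iY_i$ with $Y_i\in\mathbb R^{m_i\times p_i}$. Take $\mathbf A$ to be the product of $G$ with the group of invertible maps $Y_i\mapsto A_iY_i+B_i$. The finite group generated by the $f_a$ embeds in $\prod_iGL_{m_i}(\mathbb R)$ through its linear parts, and hence in $\prod_iO(n_i)$. Now apply the argument for Theorem 2(a). ∎

### A.6 Rigidity

*Proof of Theorem 4.* By Theorem 2(b), an exact convex-cell model of width $d_{\min}$, over any alphabet, has full rank. So all its transitions are invertible.

*Step 1: positive spectra.* Let $K_g=\operatorname{conv}\{x_w:g_w=g\}$. Then $r=g$ on $K_g$, and $F_aK_g\subseteq K_{g_ag}$. Any convex combination of maps $F_w$ with $g_w=e$ preserves each $K_g$. Adding it as a letter with label $e$ leaves the model exact, so it is invertible.

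Let $\mathcal S$ consist of the nontrivial nonnegative combinations of the $A_w$ with $g_w=e$. It is a convex cone of invertible matrices, closed under multiplication and containing $I$. If $\lambda\in\mathbb C\setminus(0,\infty)$, then $0$ lies in the convex hull of $1,\lambda,\lambda^2,\dots$. Were $\lambda$ an eigenvalue of $A\in\mathcal S$, a convex combination of powers of $A$ would be singular. Thus every element of $\mathcal S$ has positive real spectrum.

*Step 2: a common flag.* Let $\mathcal A$ be the algebra spanned by $\mathcal S$, and take a composition factor of the $\mathcal A$-module $\mathbb R^d$. By the theorems of Wedderburn and Frobenius, $\mathcal A$ acts on it as $M_s(\mathbb K)$ on $\mathbb K^s$, with $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$. The image $\mathcal S'$ of $\mathcal S$ is a spanning convex cone, so it has an interior point $A$.

Suppose $\mathbb K\ne\mathbb R$, and take a unit eigenvector $u$ of $A$ with eigenvalue $\lambda>0$. For small $\epsilon>0$, the matrix $A+\epsilon\,u\,i\,u^*$ lies in $\mathcal S'$ and acts on the plane $u\mathbb C$ as multiplication by $\lambda+\epsilon i$. This contradicts Step 1.

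Suppose $\mathbb K=\mathbb R$ and $s\ge2$. Choose $A$ with distinct eigenvalues, and work in its eigenbasis with the largest eigenvalue first. Its normalized powers tend to $e_1e_1^\top$. For small $\epsilon$, the conjugate of $A$ by $\left(\begin{smallmatrix}1&\epsilon\\\epsilon&1\end{smallmatrix}\right)\oplus I$ also lies in $\mathcal S'$. Its suitably normalized powers tend to $(e_1+\epsilon e_2)(e_1-\epsilon e_2)^\top$. The sum of the two limits lies in the closure of $\mathcal S'$ and equals

$$\begin{pmatrix}2&-\epsilon\\\epsilon&-\epsilon^2\end{pmatrix}\oplus0.$$

The block has determinant $-\epsilon^2$, hence a negative eigenvalue. This again contradicts Step 1.

All composition factors are therefore one-dimensional, and $\mathcal A$ is triangular in some basis. Its elements with positive spectrum form a torsion-free semialgebraic group $\mathcal T\supseteq\mathcal S$.

*Step 3: the representation.* Given $w$, choose $w'$ with $g_{w'}=g_w^{-1}$. If $g_u=e$, then

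$$A_wA_uA_w^{-1}=(A_wA_uA_{w'})(A_wA_{w'})^{-1}\in\mathcal T.$$

So $A_w$ normalizes $\mathcal A$ and $\mathcal T$. If $g_u=g_w$, then $A_uA_w^{-1}=(A_uA_{w'})(A_wA_{w'})^{-1}\in\mathcal T$. Thus $g_w\mapsto A_w\mathcal T$ is a well-defined homomorphism.

The pairs $(x\mapsto Ax+b,\ g_w)$ with $A\in A_w\mathcal T$ and $b\in\mathbb R^d$ form a semialgebraic group $\mathbf A$, whose projection to $G$ has torsion-free kernel. Apply Lemma A.3, and then Appendix A.4 with $\chi_\omega=\mathrm{id}$ and this $\mathbf A$. The resulting finite group $J$ maps isomorphically onto $G$. Its linear parts give a representation with $\rho(g_w)\in A_w\mathcal T$.

The finite model is exact, so its affine action is faithful. A finite affine group contains no nontrivial translation, so $\rho$ is faithful too. Gram–Schmidt for a $\rho$-invariant inner product makes $\rho$ orthogonal and keeps $\mathcal T$ triangular. ∎

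### A.7 Gaps between widths

*Proof of Theorem 5(a).* Let $H/M\cong G$ attain $d=d_2$. Write $\mathbb R^d=V_0\oplus V_1$, where $V_0$ is the fixed space of $M$ and $V_1=V_0^\perp$. Let $f$ and $t$ be their dimensions. An $M$-invariant polynomial of degree at most two is a polynomial on $V_0$ plus an invariant quadratic form on $V_1$. So $G$ acts faithfully on $V_0\oplus\mathcal Q$, where $\mathcal Q$ consists of the traceless symmetric operators on $V_1$ that commute with $M$.

If $t\le2$, then $\dim\mathcal Q\le t$ and $d_{\min}\le d$. Suppose $t\ge3$.

- If $M$ acts on $V_1$ by scalars, then $M=\{I\oplus(\pm I)\}$. This is exactly the kernel of $H$ on $V_0\oplus\Lambda^2V_1$, a space of dimension $f+\binom t2$.
- Otherwise $M$ contains an element whose restriction $T$ to $V_1$ is not scalar. If $T+T^\top$ is not scalar, then $\mathcal Q$ preserves a proper orthogonal splitting, so $\dim\mathcal Q\le\binom{t+1}2-(t-1)-1=\binom t2$. If $T+T^\top$ is scalar, then $T-T^\top$ is a nonzero multiple of a complex structure. The elements of $\mathcal Q$ are then Hermitian, so $\dim\mathcal Q\le t^2/4-1\le\binom t2$.

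In both cases $d_{\min}\le f+\binom t2\le\binom d2$.

For equality, let $d=2^n\ge4$ and let $\mathcal C_n$ be the normalizer of $E_n$ in $O(d)$, the real Clifford group. It is finite, and it acts on $E_n/\{\pm I\}\cong\mathbb F_2^{2n}$ as the full orthogonal group $O^+_{2n}(2)$ (Nebe, Rains and Sloane, 2001). By Witt's theorem the nonzero vectors form two orbits, of sizes $\binom d2$ and $\binom{d+1}2-1$. The invariant bilinear form identifies vectors with characters.

Put $G=\mathcal C_n/\{\pm I\}$. A faithful representation of $G$ contains a nontrivial character of $E_n/\{\pm I\}$, and hence every character in its orbit. So $d_{\min}(G)\ge\binom d2$. Also $G$ acts faithfully on the quadratic forms on $\mathbb R^d$, so $d_2(G)\le d$. The general inequality forces equality in both. ∎

*Proof of Theorem 5(b).* The faithful module $\mathcal P_k^M$ has dimension at most $\binom{d_k+k}k$, and the constants can be discarded. This gives the first inequality. Every complex irreducible representation of $E_n$ that is nontrivial on the centre has degree $2^n$, so $d_{\min}(E_n)=2^n$.

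For the upper bound, write $n=n_1+\dots+n_k$ with $1\le n_i\le\lceil n/k\rceil$. Let $H=\prod_iE_{n_i}$ act on $\bigoplus_i\mathbb R^{2^{n_i}}$. Taking tensor products maps $H$ onto $E_n$. The coordinates of $x_1\otimes\cdots\otimes x_k$ are degree-$k$ invariants of the kernel, and $E_n$ acts faithfully on their span. Hence $d_k(E_n)\le\sum_i2^{n_i}\le2k\,2^{n/k}$.

For the lower bound, put $d=d_k(E_n)$, so that $\binom{d+k}k>2^n\ge2^k$. If $d\le k/4$, then

$$\binom{d+k}d\le\bigl(e(1+k/d)\bigr)^d\le(5e)^{k/4}<2^k,$$

which is impossible. So $k<4d$, and $2^n<(e(d+k)/k)^k<(14d/k)^k$. ∎

*Proof of Proposition 6.* Let $H=E_1\times\dots\times E_1$ act on $(\mathbb R^2)^n$. The kernel of $H\to E_n$ lies in the Frattini subgroup of $H$, so any lifts of the letters generate $H$. Start every block at a unit vector with trivial stabilizer. The lines spanned by the blocks $y_1,\dots,y_n$ of a state then determine its label up to sign.

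For each pair of labels $\pm g$, fix a state $(u_1,\dots,u_n)$ with label $g$. The states with the same lines are $(s_1u_1,\dots,s_nu_n)$ with $s_i=\pm1$. They are equally likely, and their label is $(\prod_is_i)g$.

At most $k+1$ integers $j$ satisfy $|j-n/2|\le k/2$. Choose a polynomial $\pi$ of degree at most $k$ with $\pi(n-2j)=(-1)^j$ for all of them. Give the labels $\pm g$ the logits

$$\Lambda\sum_i\langle u_i,y_i\rangle^2\ \pm\ \pi\Bigl(\sum_i\langle u_i,y_i\rangle\Bigr).$$

For large $\Lambda$, the first term selects the correct pair on the finite orbit. The second selects the correct sign whenever the number $j$ of negative $s_i$ lies in the chosen range. By Hoeffding's inequality the error is at most $2e^{-k^2/(2n)}$.

Finally, replace the state by its evaluation functional in $\mathcal P_k^*$. This space has dimension $\binom{2n+k}k$, the group $H$ acts on it orthogonally for an invariant inner product, and the logits become linear. ∎
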